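\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Z}{\mathbf{Z}_{\xi}}
\newcommand{\z}{\mathbf{z}^{\xi}}
\newcommand{\Bx}{\mathbf{B}_{\xi}}
\newcommand{\Vx}{\mathbf{V}_{\xi}}
\newcommand{\Vk}{\mathbf{V}_{\mathrm{KRR}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}

\title{Benign Overfitting with Noisy Features:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise in the features of an overparametrized model can regularize an estimator that interpolates its training data. The main theorem of Li, Su and Sejdinovic (arXiv:2008.02901) quantifies this effect for random feature regression through a bias bound and a variance bound. We show that the theorem is false as stated, so that it has no proof at full strength. With $n$ samples and $s$ features, the claimed variance is $O(s/n^2)$, whereas the variance is at least of order $n/s$ for every kernel. The bias bound can fail for unbounded kernels. We then give a short proof of a corrected theorem, under fewer assumptions. For bounded kernels it recovers the original bias bound and improves its rate. For the variance it gives a high probability bound and the exact conditional mean. The proof needs only the Golden--Thompson inequality and elementary facts about Gaussian vectors.
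\end{abstract}

\section{Introduction}
A predictor with many more parameters than training points can fit noisy labels exactly and still be accurate on new data \cite{zhang,belkin19}. The usual test case for this \textit{benign overfitting} is the minimum norm least squares (MNLS) estimator. Belkin, Hsu and Xu \cite{belkin20} compute its risk for Gaussian features. Hastie et al.\ \cite{hastie} and Mei and Montanari \cite{mei} find its limiting risk in linear and random feature models. Bartlett et al.\ \cite{bartlett} give finite sample bounds by splitting the covariance spectrum into a head and a tail. A second line of work shows that noise in the inputs, or additional features made of pure noise, can act as a ridge penalty \cite{bishop,kobak,dhifallah}.

Li, Su and Sejdinovic \cite{lss} bring these themes together. They add independent noise to $s$ Gaussian process features and bound the bias and variance of the MNLS estimator trained on $n\le s$ points. Their argument, the only one for their theorem that we know of, follows \cite{bartlett}. It expands the noisy covariance into signal, noise and cross terms, and treats these with an operator Bernstein inequality, several $\epsilon$-net arguments and a splitting of the spectrum.

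That theorem cannot be proved as it stands. Its variance bound $O(s/n^2)$ conflicts with the known cost $n/s$ of interpolating noise, established with high probability for special designs in \cite{muthukumar} and in expectation for general designs in \cite{holzmuller,ghosh}. We therefore refute the original statement and give a simple proof of a corrected one. Our contributions are the following:
\begin{itemize}
\item Theorem \ref{thm:main} bounds the bias and the variance under Assumptions A.1--A.4 of \cite{lss}, without the spectral condition imposed there. It also gives the exact mean of the variance given the inputs;
\item Proposition \ref{prop:var} shows that the original variance bound fails for every kernel when $s=o(n^{3/2})$. Proposition \ref{prop:bias} shows that the original bias bound fails for a fixed trace class kernel;
\item Corollary \ref{cor:recover} recovers the original bias bound under a moment condition, and a variance bound close to the original once an omitted eigenvalue is restored;
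\item Corollary \ref{cor:rates} shows that feature noise does produce benign overfitting, as asserted in \cite{lss}.
\end{itemize}

The variance proof reads the interpolation problem in transposed form. The weights that the predictor puts on the $n$ labels are the least squares coefficients of a Gaussian regression with $s$ observations and $n$ covariates, and the law of such coefficients is classical \cite{anderson}. The closest earlier argument is that of Jacot et al.\ \cite[Proposition 3.1]{jacot}, who use the same Gaussian conditioning for noiseless features. We apply it to noisy features and extract a tail bound from it, with no estimate on the singular values of the feature matrix.

All references to \cite{lss} are to the arXiv text, whose theorem is restated in Section \ref{sec:main}. We have not examined the journal version and make no claim about it.

\section{Definitions and Notations}
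We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. A vector or matrix is \textit{standard Gaussian} if its entries are i.i.d.\ $\mathcal N(0,1)$.

\subsection{Noisy Random Features}
The inputs $X=(x_1,\dots,x_n)$ and the test point $x$ are i.i.d.\ with law $\rho$. The kernel is $K(x,x')=\sum_{i\ge1}\lambda_ie_i(x)e_i(x')$, with $\lambda_1\ge\lambda_2\ge\dots>0$ and $(e_i)$ orthonormal in $L_2(\rho)$. As in \cite{lss}, it is truncated at a rank $p>s\ge n$. Let $\phi(x)=(\sqrt{\lambda_i}\,e_i(x))_{i\le p}$, let $\Phi\in\R^{n\times p}$ have rows $\phi(x_i)^T$, and put
\[
\Sigma=\E_x\,\phi(x)\phi(x)^T=\operatorname{diag}(\lambda_1,\dots,\lambda_p),\qquad
\hat\Sigma=\tfrac1n\Phi^T\Phi,\qquad r(\Sigma)=\Tr(\Sigma)/\|\Sigma\|.
\]
The $n$ largest eigenvalues of $\hat\Sigma$ are $\hat\lambda_1\ge\dots\ge\hat\lambda_n$.

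Let $\W\in\R^{p\times s}$, $\U\in\R^{n\times s}$ and $\bu\in\R^s$ be standard Gaussian, independent of each other and of the inputs. At noise level $\sigma_0>0$, the training and test features are
\[
\Z=\frac{\Phi\W+\sigma_0\U}{\sqrt s},\qquad \z_x=\frac{\W^T\phi(x)+\sigma_0\bu}{\sqrt s}.
\]
We set $\lambda_W=\|\W^T\W\|$ and $\hat\lambda_i^\xi=\hat\lambda_i+\sigma_0^2/n$.

\subsection{Kernel Ridge Regression}
Define
\[
M=\Phi\Phi^T+\sigma_0^2I_n,\qquad Q=(\Phi^T\Phi+\sigma_0^2I_p)^{-1},\qquad \ell=\Tr(\Sigma Q).
\]
The eigenvalues of $M$ are $n\hat\lambda_i^\xi$, and $\ell$ is the mean ridge leverage of a test point. Kernel ridge regression (KRR) with parameter $\sigma_0^2/n$ predicts $\ba_x^TY$ from labels $Y$, where
\[
\ba_x=M^{-1}\Phi\phi(x)=\Phi Q\phi(x).
\]
For label noise of variance $\sigma^2$, its variance is $\Vk=\sigma^2\E_x\|\ba_x\|^2$. We also put
\[
v_x=\|\phi(x)\|^2+\sigma_0^2-\ba_x^TM\ba_x .
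\]
From $Q\Phi^T\Phi Q\preceq Q$ and $I-\Phi^TM^{-1}\Phi=\sigma_0^2Q$ we get
\begin{equation}\label{eq:ridge}
\Vk\le\sigma^2\ell,\qquad v_x=\sigma_0^2\big(1+\phi(x)^TQ\phi(x)\big),\qquad \E_xv_x=\sigma_0^2(1+\ell).
\end{equation}

\subsection{Bias-Variance Decomposition}
Almost surely $\Z$ has rank $n$. The MNLS estimator is then $\tilde\beta_\xi=\Z^\dagger Y$, with $\Z^\dagger=\Z^T(\Z\Z^T)^{-1}$. Let $\Pi_\xi=\Z^\dagger\Z-I$, so that $-\Pi_\xi$ is the orthogonal projection onto the null space of $\Z$. If $Y=\Z\beta_*^\xi+\epsilon$, then $\tilde\beta_\xi-\beta_*^\xi=\Pi_\xi\beta_*^\xi+\Z^\dagger\epsilon$. For centred $\epsilon$ with covariance $\sigma^2I$, the excess risk is therefore $\Bx+\Vx$, where
\[
\Bx=\E_x\big((\z_x)^T\Pi_\xi\beta_*^\xi\big)^2,\qquad
\Vx=\sigma^2\,\E_x\big\|(\Z^\dagger)^T\z_x\big\|^2 .
\]
The proofs in \cite{lss} hold the test noise $\bu$ fixed inside $\E_x$, and so do we. All our results remain true if $\E_x$ also averages over $\bu$, and we indicate the few places where the argument changes.

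\section{Benign Overfitting with Noisy Random Features}\label{sec:main}
We work throughout under the assumptions of \cite{lss}:
\begin{enumerate}
\item[A.1] Kernel: $K$ has infinite rank and $C_0=\E_xK(x,x)<\infty$;
\item[A.2] Label noise: the inputs lie in $\R^d$, and given the inputs and features, $\epsilon$ has mean $0$ and covariance $\sigma^2I$ with $\sigma>0$;
\item[A.3] Realizability: the target is $f_*(x)=(\z_x)^T\beta_*^\xi$, and $Y=\Z\beta_*^\xi+\epsilon$;
\item[A.4] Feature noise: it is Gaussian as above, with $\sigma_0^2=s^{-\alpha}$ and $\alpha\ge0$.
\end{enumerate}
Theorem 1 of \cite{lss} involves universal constants $a,b,c>1$ and assumes in addition that there is an index $k^*$ with
\begin{equation}\label{eq:kstar}
\sum_{i>k^*}^n\hat\lambda_i^\xi\big/\hat\lambda_{k^*+1}^\xi\ \ge\ n/a .
\end{equation}
It claims that for any $\delta\in(0,1)$, with probability at least $1-\delta-6e^{-n/b}-5e^{-n/c}$,
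\begin{align}
\Bx&\le b\left(\frac{\lambda_W}{s}\|\Sigma\|\sqrt{\frac{\log(14r(\Sigma)/\delta)}{n}}+\sigma_0+\sigma_0^2\right)\|\Pi_\xi\|^2\|\beta_*^\xi\|^2,\label{eq:oldB}\\
\Vx&\le c\,\sigma^2\Tr(\Sigma)\frac{s}{n^2}.\label{eq:oldV}
\end{align}

Our replacement is stated in terms of
\[
\eta=\inf_{L>0}\left\{\frac{4L\log(3n/\delta)}{n}+\E_x\big[K(x,x)\mathbf 1\{K(x,x)>L\}\big]\right\}.
\]
Under A.1 we have $\eta\le C_0$, and $\eta\to0$ as $n\to\infty$ with $\delta$ fixed. If $K(x,x)\le\kappa$, then $\eta\le4\kappa\log(3n/\delta)/n$.

\begin{theorem}\label{thm:main}
Assume A.1--A.4 and $s\ge n$.
\begin{itemize}
\item[a.] For any $\delta\in(0,1)$, with probability at least $1-\delta-2e^{-n}$, simultaneously for all $\beta_*^\xi$,
\begin{align}
\Bx&\le\Big(2\eta\,\frac{\lambda_W}{s}+36\sigma_0^2\Big)\|\Pi_\xi\beta_*^\xi\|^2,\label{eq:newB}\\
\ell&\le\sigma_0^{-2}\sum_{i\ge1}\min\big\{\lambda_i,\ \eta+2\sigma_0^2/n\big\}.\label{eq:ell}
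\end{align}
\item[b.] If $s>n$, then for every $X$, with conditional probability at least $1-3e^{-\min\{n,s-n\}/4}$,
\begin{equation}\label{eq:newV}
\Vx\ \le\ 2\Vk+\frac{18\sigma^2\sigma_0^2(1+\ell)}{(s-n)\,\hat\lambda_n^\xi}
\ \le\ \sigma^2\Big(2\ell+18(1+\ell)\frac{n}{s-n}\Big).
\end{equation}
\item[c.] The mean $\E[\Vx\mid X]$ is infinite for $s\in\{n,n+1\}$. For $s\ge n+2$,
\begin{equation}\label{eq:mean}
\E[\Vx\mid X]=\Vk+\frac{\sigma^2\sigma_0^2(1+\ell)}{s-n-1}\cdot\frac1n\sum_{i=1}^n\frac1{\hat\lambda_i^\xi}.
\end{equation}
\end{itemize}
\end{theorem}

Thus the variance is that of KRR with parameter $\sigma_0^2/n$, plus a cost for using finitely many features. Up to constants, the first bound in Eq.\eqref{eq:newV} is the exact mean with the average of the $1/\hat\lambda_i^\xi$ replaced by their maximum. The next result, proved in Appendix \ref{app:recover}, puts the theorem in the form of the original.

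\begin{cor}\label{cor:recover}
Assume A.1--A.4 and $s\ge n$.
\begin{itemize}
\item[a.] If $K(x,x)\le\kappa$, then Eq.\eqref{eq:oldB} holds with $b=\max\{36,16\kappa/\|\Sigma\|\}$, with probability at least $1-\delta-2e^{-n}$. If $\E_xK(x,x)^\nu<\infty$ for some $\nu>2$, it holds with $b=36$ and the same probability for all $n\ge n_0(K,\rho,\delta)$.
\item[b.] If $s\ge2n$, then with probability at least $1-3e^{-n/4}$,
\[
\Vx\le\frac{18\sigma^2(\Tr(\Sigma)+\sigma_0^2)}{n\hat\lambda_n^\xi}
\le\frac{9\sigma^2(\Tr(\Sigma)+\sigma_0^2)}{\hat\lambda_n^\xi}\cdot\frac{s}{n^2}.
\]
\end{itemize}
\end{cor}

\subsubsection*{Motivation}
The following two results explain why the statement had to change. The first is a version in probability of the lower bounds in \cite{muthukumar,holzmuller,ghosh}. We need this version because a large expectation alone does not contradict Eq.\eqref{eq:oldV}.

\begin{prop}\label{prop:var}
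Under A.1--A.4, for all $s\ge n$ and $\tau>0$,
\begin{equation}\label{eq:low}
\PP\big(\Vx\le\tau^3\sigma^2n/s\big)\le3\tau .
\end{equation}
Moreover, fix any $K$, $\rho$ and $a,c>1$, and let $\alpha=0$ and $n\le s=o(n^{3/2})$. With probability tending to one, condition \eqref{eq:kstar} holds and Eq.\eqref{eq:oldV} fails.
\end{prop}

\begin{prop}\label{prop:bias}
There are $K$ and $\rho$ satisfying A.1, with $\E_xK(x,x)^\nu<\infty$ for all $1\le\nu<2$, that have the following property. Fix $a,b>1$ and $\delta\in(0,1)$, and let $\alpha=1$, $s=2n$ and $p=3n$. For a vector $\beta_*^\xi$ depending only on $\W$, condition \eqref{eq:kstar} holds and Eq.\eqref{eq:oldB} fails, with probability tending to one along a sequence $n\to\infty$.
\end{prop}

The proofs are in Section \ref{sec:low} and Appendix \ref{app:bias}. Proposition \ref{prop:bias} shows that the moment threshold $2$ in Corollary \ref{cor:recover} cannot be lowered.

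Each failure can be traced to a step in \cite{lss}. In Section 4.2.2 there, a lower bound of order $n\hat\lambda_{k+1}$ on an eigenvalue becomes a lower bound of order $n$, although $\hat\lambda_{k+1}$ is not bounded away from zero. The proof of Lemma 4 there uses $\|\phi(x)\|^2\le\|\Sigma\|$, although the left side has mean $\Tr(\Sigma)$.

\subsection{The Double Descent Phenomenon}
When $\alpha=0$, Eq.\eqref{eq:mean} describes the second descent of the variance exactly. For a fixed truncation $p$, the conditional mean is infinite at the interpolation threshold, and its excess over $\Vk$ then decays like $1/(s-n-1)$. The behaviour as $n$ grows is as follows (proof in Appendix \ref{app:rates}).

\begin{cor}\label{cor:rates}
Assume A.1--A.4, fix $K$, $\rho$ and $\sigma$, and let $n\to\infty$ with $s\ge n$.
\begin{itemize}
\item[a.] If $\alpha=0$, then $\Vx\to0$ in probability if and only if $s/n\to\infty$.
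\item[b.] If $K$ is bounded, $\lambda_i=O(i^{-\gamma})$ with $\gamma>1$, and $s\ge2n$, then
\[
\Bx=O_{\PP}\Big(\frac{p\log n}{sn}+s^{-\alpha}\Big)\|\beta_*^\xi\|^2,\qquad
\Vx=O_{\PP}\Big(s^\alpha\Big(\frac{\log n}{n}\Big)^{1-1/\gamma}+\frac ns\Big).
\]
\end{itemize}
\end{cor}

In case b, take $s\asymp n^{\gamma_0}$ with $\gamma_0>1$, and $0<\alpha<(1-1/\gamma)/\gamma_0$. If $p\log n=o(sn)$ and $\|\beta_*^\xi\|$ stays bounded, the excess risk tends to zero. Slowly decaying feature noise thus gives benign overfitting, with no need for $s=o(n^2)$.

If instead $\alpha=0$, $\gamma>2$ and $s/n^{3/2}\to\infty$, case b gives $\Vx=o_{\PP}(s/n^2)$. Then Eq.\eqref{eq:oldV} does hold with probability tending to one, so the exponent $3/2$ in Proposition \ref{prop:var} is sharp.

\section{Proofs}
The two subsections are independent of each other.

\subsection{Proof of Proposition \ref{prop:var}}\label{sec:low}
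We first treat the average $\bar{\mathbf V}=\E_{\bu}\Vx$, by whitening the features as in \cite{muthukumar,holzmuller}. Given $\W$, the test feature and each row of $\Z$ have second moment matrix $C=(\W^T\Sigma\W+\sigma_0^2I)/s$. Hence $\bar{\mathbf V}=\sigma^2\|C^{1/2}\Z^\dagger\|_F^2$ and $\E\|\Z C^{-1/2}\|_F^2=ns$. By Cauchy--Schwarz,
\[
n^2=\big(\Tr \Z\Z^\dagger\big)^2\le\|\Z C^{-1/2}\|_F^2\ \bar{\mathbf V}/\sigma^2 .
\]
Markov's inequality gives $\PP(\bar{\mathbf V}\le\tau\sigma^2n/s)\le\tau$. This already implies Eq.\eqref{eq:low} when the test noise is averaged.

Now condition on $X,\W,\U$. Then $\Vx$ is a non-negative quadratic polynomial in $\bu$. After a rotation it is a finite sum $\sum_i(b_ig_i+m_i)^2$ with independent $g_i\sim\mathcal N(0,1)$, where some $b_i$ may vanish. For $\theta>0$, the inequality $e^{-y}\le(1+2y)^{-1/2}$, $y\ge0$, gives
\[
\E_{\bu}e^{-\theta\Vx}
=\prod_i\frac{e^{-\theta m_i^2/(1+2\theta b_i^2)}}{\sqrt{1+2\theta b_i^2}}
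\le\prod_i\big(1+2\theta(b_i^2+m_i^2)\big)^{-1/2}\le(1+2\theta\bar{\mathbf V})^{-1/2}.
\]
With $\theta=1/(2\tau^2\bar{\mathbf V})$ we obtain $\PP(\Vx\le\tau^2\bar{\mathbf V})\le\sqrt e\,\tau$. A union bound proves Eq.\eqref{eq:low}. Taking $\tau^3=cC_0s^2/n^3\to0$ shows that the probability of Eq.\eqref{eq:oldV} tends to zero.

It remains to check condition \eqref{eq:kstar} when $\sigma_0=1$. Fix $\omega>0$ with $2\omega<1-1/a$, and let $m=\lceil\omega n\rceil$. The sum of the top $m$ eigenvalues of $\hat\Sigma$ is at least the sum of its first $m$ diagonal entries, so
\[
m\hat\lambda_{2m+1}\le\sum_{i>m}\hat\lambda_i\le\sum_{i>m}\hat\Sigma_{ii}.
\]
The right side has mean at most $\sum_{i>m}\lambda_i\to0$. Thus $n\hat\lambda_{2m+1}\to0$ in probability. At the index $2m$, the sum in \eqref{eq:kstar} is at least $(n-2m)/(1+n\hat\lambda_{2m+1})$, which exceeds $n/a$ with probability tending to one. \qed

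\subsection{Proof of Theorem \ref{thm:main}}
\subsubsection{Upper Bound on Bias}
A one-sided comparison of $\Sigma$ with $2\hat\Sigma$ is enough. We prove it by the method of Ahlswede and Winter \cite{ahlswede}, removing the dimension with the function $e^y-1-y$ as in \cite{hsu,minsker}. The method rests on the Golden--Thompson inequality: $\Tr e^{A+B}\le\Tr(e^Ae^B)$ for symmetric matrices $A,B$ \cite[Section IX.3]{bhatia}.

\begin{lma}\label{lma:cov}
With probability at least $1-\delta$, we have $\Sigma\preceq2\hat\Sigma+\eta I$.
\end{lma}
\begin{proof}
Suppose first that $\|\phi(x)\|^2\le L$ for all $x$. Let $A_i=(\Sigma-2\phi(x_i)\phi(x_i)^T)/(4L)$ and $S=\sum_iA_i=n(\Sigma-2\hat\Sigma)/(4L)$. Then $\|A_i\|\le1$, and
\[
\E A_i=-\frac{\Sigma}{4L},\qquad
\E A_i^2=\frac{4\E_x[\|\phi(x)\|^2\phi(x)\phi(x)^T]-3\Sigma^2}{16L^2}\preceq\frac{\Sigma}{4L}.
\]
Since $e^y\le1+y+y^2$ on $[-1,1]$, we get $\E e^{A_i}\preceq I$. Removing the summands one at a time by Golden--Thompson gives $\E\Tr e^S\le p$. With $\psi(y)=e^y-1-y\ge0$, it follows that
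\[
\E\Tr\psi(S)\le-\E\Tr S=n\Tr(\Sigma)/(4L)\le n/4 .
\]
As $\psi(y)\ge e^y/4$ for $y\ge1$, Markov's inequality shows that $S\preceq\log(3n/\delta)I$ with probability at least $1-\delta$.

In general, apply this to $\phi(x)\mathbf 1\{K(x,x)\le L\}$. The truncation can only decrease $\hat\Sigma$, and it changes $\Sigma$ by at most $\E_x[K(x,x)\mathbf 1\{K(x,x)>L\}]$ in norm. This proves the claim for each $L$ in the definition of $\eta$. The events $\{\Sigma\preceq2\hat\Sigma+yI\}$ decrease to the required event as $y\downarrow\eta$.
\end{proof}

Since $\E e^{\chi_m^2/4}=2^{m/2}$, we have $\PP(\chi^2_m>6m)\le e^{-m}$. So with probability at least $1-\delta-2e^{-n}$, the conclusion of Lemma \ref{lma:cov} holds together with $\|\U\|_F^2\le6ns$ and $\|\bu\|^2\le6s$.

Let $w=\Pi_\xi\beta_*^\xi$. Then $\Z w=0$, that is, $\Phi\W w=-\sigma_0\U w$. Therefore
\begin{align*}
\frac s2\,\Bx&\le(\W w)^T\Sigma\,(\W w)+\sigma_0^2\|\bu\|^2\|w\|^2\\
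&\le\frac{2\sigma_0^2}{n}\|\U w\|^2+\eta\|\W w\|^2+\sigma_0^2\|\bu\|^2\|w\|^2
\ \le\ (\eta\lambda_W+18s\sigma_0^2)\|w\|^2,
\end{align*}
which is Eq.\eqref{eq:newB}. If the test noise is averaged, $\|\bu\|^2$ is replaced by $s$.

On the same event, with $\theta=\eta+2\sigma_0^2/n$, we have $\Sigma\preceq2\hat\Sigma+\eta I\preceq\theta\sigma_0^{-2}Q^{-1}$. Hence $\Sigma^{1/2}Q\Sigma^{1/2}\preceq\theta\sigma_0^{-2}I$. Also $\Sigma^{1/2}Q\Sigma^{1/2}\preceq\sigma_0^{-2}\Sigma$. The $i$-th diagonal entry of this matrix is thus at most $\sigma_0^{-2}\min\{\lambda_i,\theta\}$, and summing over $i$ gives Eq.\eqref{eq:ell}.

\subsubsection{Upper Bound on Variance}
We condition on $X$ throughout. The next lemma gives the law of the weights that the predictor puts on the labels.

\begin{lma}\label{lma:weights}
For each $x$,
\[
(\Z^\dagger)^T\z_x=\ba_x+\sqrt{v_x}\,M^{-1/2}\bt_x ,
\]
where $\bt_x\in\R^n$ has a rotation invariant law and $\|\bt_x\|^2$ is distributed as a ratio $\chi^2_n/\chi^2_{s-n+1}$ of independent variables.
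\end{lma}
\begin{proof}
Append the $j$-th entry of $\sqrt s\,\z_x$ to the $j$-th column of $\sqrt s\,\Z$. This gives $s$ i.i.d.\ centred Gaussian vectors with covariance
\[
\begin{pmatrix}M&M\ba_x\\ \ba_x^TM&\ba_x^TM\ba_x+v_x\end{pmatrix}.
\]
So we can write
\[
\Z=M^{1/2}H/\sqrt s,\qquad \z_x=\Z^T\ba_x+\sqrt{v_x/s}\;g,
\]
with $H\in\R^{n\times s}$ and $g\in\R^s$ independent and standard Gaussian. Multiplying by $(\Z\Z^T)^{-1}\Z$ gives the stated identity with $\bt_x=(HH^T)^{-1}Hg$. Replacing $H$ by $OH$, for an orthogonal $O$, preserves its law and turns $\bt_x$ into $O\bt_x$.

Given $H$, the vector $h=(HH^T)^{-1/2}Hg$ is standard Gaussian in $\R^n$, so it is independent of $H$. By the rotation invariance of $H$, the variable $\|\bt_x\|^2=h^T(HH^T)^{-1}h$ has the law of $\|h\|^2[(HH^T)^{-1}]_{11}$. Finally, $1/[(HH^T)^{-1}]_{11}$ is the squared distance from the first row of $H$ to the span of the other $n-1$ rows, which is $\chi^2_{s-n+1}$.
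\end{proof}

Let $T=\E_x[v_x\|\bt_x\|^2]/\E_xv_x$. Lemma \ref{lma:weights}, Eq.\eqref{eq:ridge} and $\|M^{-1}\|=1/(n\hat\lambda_n^\xi)$ give
\[
\Vx\le2\Vk+\frac{2\sigma^2\sigma_0^2(1+\ell)}{n\hat\lambda_n^\xi}\,T .
\]
Put $q=\lfloor\min\{n,s-n\}/4\rfloor$. If $q=0$, part b is vacuous. Otherwise, since $T$ is a weighted average of the $\|\bt_x\|^2$, Jensen's inequality and the moments of the chi-square law give
\[
\E T^q\le\E(\chi^2_n)^q\ \E(\chi^2_{s-n+1})^{-q}=\prod_{i=1}^q\frac{n+2i-2}{s-n+1-2i}\le\Big(\frac{3n}{s-n}\Big)^q .
\]
The same holds if $T$ is also averaged over $\bu$. By Markov's inequality, $T\le9n/(s-n)$ except with probability $3^{-q}\le3e^{-\min\{n,s-n\}/4}$. This is the first inequality in Eq.\eqref{eq:newV}. The second follows from $\Vk\le\sigma^2\ell$ and $n\hat\lambda_n^\xi\ge\sigma_0^2$.

For part c, $\E\|\bt_x\|^2$ is infinite if $s\le n+1$, and equals $n/(s-n-1)$ otherwise. In the latter case rotation invariance gives $\E\bt_x=0$ and $\E\bt_x\bt_x^T=I/(s-n-1)$. Hence
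\[
\E\big\|(\Z^\dagger)^T\z_x\big\|^2=\|\ba_x\|^2+\frac{v_x\Tr(M^{-1})}{s-n-1},
\]
and integrating over $x$ proves Eq.\eqref{eq:mean}. \qed

\section{Discussion}
The mechanism proposed in \cite{lss} is correct: feature noise acts on the variance as a ridge penalty $\sigma_0^2/n$, and this can make interpolation benign. The dependence on the number of features is different from the one claimed. At a fixed noise level the variance is controlled by $\ell+n/s$ once $s\ge2n$, and it does not rise again beyond $s=n^2$. The proof is short because the signal and the noise are treated as a single Gaussian matrix, so no cross terms have to be estimated.

Two limitations remain. Lemma \ref{lma:weights} needs Gaussian noise, so we do not treat the subgaussian extension considered in \cite{lss}. We have also kept Assumption A.3, under which the labels are generated from the noisy features. A target that depends only on the clean input would leave the variance analysis unchanged but would need a different bias bound.

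\appendix
\section{Proof of Proposition \ref{prop:bias}}\label{app:bias}
Here and in Appendix \ref{app:rates} we use the standard bound $\E\|\W\|\le\sqrt p+\sqrt s$ \cite[Theorem 7.3.1]{vershynin}, which gives $\lambda_W=O_{\PP}(p)$.

Let $\rho$ put mass $\pi_j\propto j^{-2}4^{-j}$ on each integer $j\ge1$, and let $K(i,j)=2^{-j}\pi_j^{-1}\mathbf 1\{i=j\}$. Then $\lambda_j=2^{-j}$, $e_j=\pi_j^{-1/2}\mathbf 1_{\{j\}}$ and $C_0=1$. The moment $\E_xK(x,x)^\nu$ is a constant multiple of $\sum_jj^{2\nu-2}2^{j(\nu-2)}$, which is finite for $\nu<2$.

Take $n=j4^j$ with $j\to\infty$, and $\beta_*^\xi=\bw_j/\sqrt s$, where $\bw_j^T$ is the $j$-th row of $\W$. With probability $1-O(1/j)$, every training input is smaller than $j$. Condition on such an $X$. Then $\hat\Sigma$ has rank less than $j$, so the sum in \eqref{eq:kstar} at the index $j$ equals $n-j$. This is at least $n/a$ for large $j$.

The matrix $\Z$ does not involve $\bw_j$. Hence $-\Pi_\xi$ is a projection of rank $s/2$ independent of $(\bw_j,\bu)$. It follows that $\bw_j^T\Pi_\xi\bw_j/s\to-1/2$ and $\bu^T\Pi_\xi\bw_j/s\to0$ in probability. Keeping only the test point $x=j$,
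\[
\Bx\ge2^{-j}\left(\frac{\bw_j^T\Pi_\xi\bw_j}{s}+\sigma_0\sqrt{2^j\pi_j}\ \frac{\bu^T\Pi_\xi\bw_j}{s}\right)^2=2^{-j}\big(\tfrac14+o_{\PP}(1)\big).
\]
If the test noise is averaged, Jensen's inequality gives the same bound without the term in $\bu$.

On the other hand, $\lambda_W/s=O_{\PP}(1)$, $\|\beta_*^\xi\|=O_{\PP}(1)$, $r(\Sigma)\le2$ and $\sigma_0=s^{-1/2}$. The right side of Eq.\eqref{eq:oldB} is therefore $O_{\PP}(n^{-1/2})=O_{\PP}(2^{-j}/\sqrt j)$, which is of smaller order. \qed

\section{Proof of Corollary \ref{cor:recover}}\label{app:recover}
For part a, let $y=\log(14r(\Sigma)/\delta)/n\ge1/n$, and suppose that $K(x,x)\le\kappa$. If $y\le1$, then $\log n\le\sqrt n$ gives
\[
\eta\le4\kappa\Big(y+\frac{\log n}{n}\Big)\le8\kappa\sqrt y .
\]
If $y>1$, then $\eta\le C_0\le\kappa\sqrt y$. In both cases Eq.\eqref{eq:newB} implies Eq.\eqref{eq:oldB} with the stated $b$.

Under the moment condition, choosing $L=(n/\log(3n/\delta))^{1/\nu}$ gives
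\[
\eta\le\big(4+\E_xK(x,x)^\nu\big)\Big(\frac{\log(3n/\delta)}{n}\Big)^{1-1/\nu}=o(n^{-1/2}).
\]
So $\eta\le\lambda_1\sqrt y=\|\Sigma\|\sqrt y$ for large $n$, and $b=36$ suffices.

For part b, note that $n\hat\lambda_n^\xi\|\ba_x\|^2+v_x\le\ba_x^TM\ba_x+v_x=\|\phi(x)\|^2+\sigma_0^2$. Integrating over $x$,
\[
n\hat\lambda_n^\xi\,\Vk+\sigma^2\sigma_0^2(1+\ell)\le\sigma^2(\Tr(\Sigma)+\sigma_0^2).
\]
Insert this in the first bound of Eq.\eqref{eq:newV} and use $s-n\ge n$. \qed

\section{Proof of Corollary \ref{cor:rates}}\label{app:rates}
For $s\ge2n$, Eq.\eqref{eq:newV} gives $\Vx\le\sigma^2(20\ell+36n/s)$ with probability at least $1-3e^{-n/4}$.

In part a, $\sigma_0=1$ and $\eta\to0$ for each fixed $\delta$. Since $\sum_i\lambda_i<\infty$, Eq.\eqref{eq:ell} and dominated convergence give $\ell\to0$ in probability. So $s/n\to\infty$ is sufficient. It is necessary by Eq.\eqref{eq:low} with $\tau=1/6$.

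In part b, $\eta+2\sigma_0^2/n=O(\log n/n)$ for each fixed $\delta$. Splitting the sum at $i=\theta^{-1/\gamma}$ gives $\sum_i\min\{\lambda_i,\theta\}=O(\theta^{1-1/\gamma})$ as $\theta\to0$. Hence $\ell=O_{\PP}(s^\alpha(\log n/n)^{1-1/\gamma})$, which yields the variance rate. The bias rate follows from Eq.\eqref{eq:newB} and $\lambda_W=O_{\PP}(p)$. \qed

\end{document}
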